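# Group Lasso Training of Feedforward Neural Networks: Nondegenerate Stationary Points and Convergence with a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cai, Chang and Zurada established the convergence of cyclic backpropagation with a smoothed Group Lasso penalty under three hypotheses: the weights stay bounded, the Clarke stationary points are isolated, and the learning rate is $O(m^{-2/3})$. They left the case of a constant learning rate open. We remove all three hypotheses for networks with tanh or logistic hidden units, for every width, input set and penalty coefficient, and for almost every set of targets. The main step shows, through Ax's transcendence theorem, that the nonsmooth error function has finitely many stationary points, all nondegenerate. The weights then converge for all vanishing nonsummable learning rates and all vanishing smoothing parameters. Under mild further conditions on these parameters, we obtain explicit rates, identification of the pruned groups in finite time, and convergence to a strict local minimizer from almost every initial point. For small constant parameters, the weights converge geometrically to a periodic orbit. From almost every initial point, this orbit lies near a strict local minimizer and reveals its sparsity pattern.

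*Keywords:* Constant learning rate; Convergence; Feedforward neural networks; Group Lasso; Nondegeneracy.

## 1. Introduction

The Group Lasso penalty [26] drives whole groups of parameters to zero. When each group consists of the weights entering one neuron, it becomes a tool for pruning a network [21, 22]. The penalty is not differentiable where a group vanishes. The algorithm SGLBP of Wang, Cai, Chang and Zurada [21] therefore smooths it, and reduces the smoothing parameter from one training cycle to the next.

The analysis in [21] uses smoothing parameters $m^{-\beta}$ with $0<\beta<1/3$, and four assumptions: (A1) bounded smooth activations, (A2) learning rates $O(m^{-\tau})$ with $2/3\le\tau\le1$, (A3) isolated Clarke stationary points, and (A4) bounded weights. Its conclusions are that the smoothed gradient tends to zero (weak convergence), that the weights tend to a stationary point (strong convergence), and that the smoothed and original errors have the same limit (consistency). It gives no way to check (A3) or (A4), and no rate. It also leaves undecided whether the limit is a minimizer and which neurons should be pruned.

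General optimization theory has since weakened some of these hypotheses. Accumulation points of bounded subgradient sequences are stationary for a large class of networks [6, 16]. The Kurdyka–Łojasiewicz inequality gives convergence of the whole sequence without (A3) for smooth reshuffling methods with $\tau>1/2$ [12], and for proximal reshuffling under summability conditions on the steps [14, 17]. Similar results hold for variable smoothing methods that use full gradients [20, 24]. For semialgebraic functions, bounded subgradient sequences with steps $1/m$ converge, by a theorem of Lai and Song (see [4]). These results restrict the decay of the parameters and yield a stationary limit. Where they give rates for the iterates, the rates depend on an exponent that is usually unknown.

Less is known about constant learning rates. The result of [25] concerns networks without a hidden layer, and its extension is posed as an open problem in [21]. Convergence to a periodic orbit is classical for linear least squares [13], while for nonconvex sums one has approximate stationarity [18].

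Our approach is to determine the structure of the stationary set. Sontag [19] proved finiteness results for unpenalized sigmoidal networks with sufficiently many generic samples. Nondegeneracy is known when every weight receives its own generic quadratic coefficient [3], and for generic linear perturbations of semialgebraic functions [9]. Here the single penalty coefficient is fixed and only the targets are generic. There may be far more weights than targets.

The contributions are the following.

1) *Isolation of the stationary points and boundedness of the weights are proved.*

For almost all targets, every stationary point satisfies strict complementarity and has a nonsingular Hessian on its nonzero groups.

2) *Strong convergence and consistency hold for all vanishing nonsummable learning rates.*

No power of the learning rate needs to be summable. The sample order may change in every cycle, and the smoothing parameter may be zero. For power schedules with $\tau<1$, the error is $O(m^{-\min\{\tau,\beta\}})$.

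3) *The limit is almost always a strict local minimizer, and its pruned groups are found in finite time.*

This holds when the learning rate is small relative to a slowly varying smoothing parameter, which then serves as the pruning threshold.

4) *The constant learning rate problem of [21] is solved for these networks and targets.*

For small constant parameters, the convergence is global and geometric.

Several tools are borrowed. Ax's theorem [2] was used by Améndola and Rodriguez [1] to prove that Gaussian mixtures have finitely many modes. Our one-cycle inequality follows [15], and the use of the Moreau envelope follows [5]. Identification under strict complementarity is a familiar principle [10]. The invariant cone argument is classical in hyperbolic dynamics, and the pull-back of null sets follows [11].

Section 2 describes the algorithm, Section 3 states the results, and Section 4 proves them. Section 5 concludes.

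## 2. Algorithm Description

The network has $p$ inputs, $n$ hidden neurons and $q$ outputs. The samples are $(x^j,y^j)\in\mathbb R^p\times\mathbb R^q$ for $0\le j<J$. We write $y_k=(y_k^j)_j\in\mathbb R^J$ and $Y=(y_1,\dots,y_q)\in\mathbb R^{qJ}$.

Let $v_1,\dots,v_n$ be the rows of the hidden weight matrix $V$, and let $u_1,\dots,u_q$ be the rows of the output weight matrix $U$. These $n+q$ rows are the *groups* $w_\gamma$ of the weight vector $w$. For hidden activation $g$ and output activation $f$, put

$$
A(v)=\big(g(v\cdot x^j)\big)_j,\quad A_i=A(v_i),\quad z_k=\sum_i u_{ki}A_i,\quad L_j(w)=\frac12\sum_k\big(f(z_{kj})-y_k^j\big)^2. \tag{1}
$$

Biases are allowed. An input coordinate may be constant, and the sum defining $z_k$ may include an index $i=0$ with $A_0=(1,\dots,1)$.

For $\lambda>0$, the error function is

$$
E=L+\lambda R,\qquad L=\sum_jL_j,\qquad R(w)=\sum_\gamma\|w_\gamma\|. \tag{2}
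$$

For $\alpha>0$, the norm is smoothed by the convex function

$$
h(v,\alpha)=\begin{cases}\|v\|,&\|v\|>\alpha,\\[2pt] \dfrac{\|v\|^2}{2\alpha}+\dfrac\alpha2,&\|v\|\le\alpha.\end{cases} \tag{3}
$$

It satisfies $0\le h(v,\alpha)-\|v\|\le\alpha/2$ and $\nabla h(v,\alpha)=\Pi(v/\alpha)$, where $\Pi$ is the projection onto the closed unit ball. We also allow $\alpha=0$. Then $h(v,0)=\|v\|$, and $\nabla h(0,0)$ denotes any vector of norm at most one. Set $R_\alpha(w)=\sum_\gamma h(w_\gamma,\alpha)$ and $\widetilde E(w,\alpha)=L(w)+\lambda R_\alpha(w)$.

In cycle $m$, the samples are presented in the order of a permutation $\pi_m$:

$$
w^{mJ+j+1}=w^{mJ+j}-\eta_m\Big(\nabla L_{\pi_m(j)}(w^{mJ+j})+\frac\lambda J\nabla R_{\alpha_m}(w^{mJ+j})\Big),\qquad 0\le j<J. \tag{4}
$$

For a fixed order, this is SGLBP up to a rescaling of $\lambda$. A *run* is a sequence satisfying (4) with $\eta_m>0$, $\alpha_m\ge0$ and $\sum_m\eta_m=\infty$. We abbreviate $\bar w^m=w^{mJ}$.

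## 3. Main Results

Since $L$ is smooth and $R$ is convex, the Clarke differential of $E$ is $\nabla L+\lambda\,\partial R$.

**Definition 3.1.** *A point $w^*$ is stationary if $0\in\partial E(w^*)$, that is,*

$$
\nabla_\gamma L(w^*)=-\lambda\frac{w_\gamma^*}{\|w_\gamma^*\|}\ \text{ if }w^*_\gamma\ne0,\qquad \|\nabla_\gamma L(w^*)\|\le\lambda\ \text{ if }w^*_\gamma=0. \tag{5}
$$

*Groups of the first kind are called active, and groups of the second kind are called pruned.*

**Definition 3.2.** *A stationary point is nondegenerate if all the inequalities in (5) are strict and the Hessian $H$ of $E$ with respect to the active groups is nonsingular.*

The Hessian condition is void when no group is active. We use the following assumptions.

(B1) $g$ is tanh or the logistic function, and $f$ is tanh, the logistic function or the identity.

(B2) $\eta_m\to0$ and $\alpha_m\to0$.

(B3) $\alpha_m>0$, $\eta_m/\alpha_m\to0$ and $(\alpha_{m+1}-\alpha_m)/\eta_m\to0$.

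**Theorem 3.1. (Nondegeneracy)** *Assume (B1), and fix $p,n,q,J$, the inputs and $\lambda>0$. There is a closed Lebesgue null set $\mathcal N\subset\mathbb R^{qJ}$ such that, for $Y\notin\mathcal N$, the function $E$ has finitely many stationary points and all of them are nondegenerate.*

In the next three theorems, **(B1) holds and $Y\notin\mathcal N$**. The positive constants $c_0,C_0,\varepsilon_0$ depend only on the network, the data and $\lambda$.

**Theorem 3.2. (Strong Convergence and Consistency)** *Every run satisfying (B2) converges to a stationary point $w^*$, and*

$$\lim_{m\to\infty}\widetilde E(w^{mJ+j},\alpha_m)=\lim_{m\to\infty}E(w^{mJ+j})=E(w^*),\qquad 0\le j<J.$$

*Suppose further that $\epsilon_m\to0$ and that, for large $m$,*

$$\eta_m+\alpha_m\le\epsilon_m,\qquad 0\le\epsilon_m-\epsilon_{m+1}\le c_0\eta_m\epsilon_m. \tag{6}$$

*Then $\|\bar w^m-w^*\|\le C_0\epsilon_m$ for large $m$.*

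**Theorem 3.3. (Weak Convergence, Pruning and Minimality)** *Let a run satisfy (B2) and (B3), and let $w^*$ be its limit.*

*(a) $\nabla_w\widetilde E(w^{mJ+j},\alpha_m)\to0$ for $0\le j<J$. For each pruned group, $\bar w_\gamma^m/\alpha_m\to-\nabla_\gamma L(w^*)/\lambda$.*

*(b) For all large $m$, we have $\|\bar w_\gamma^m\|<\alpha_m$ if and only if $w_\gamma^*=0$.*

*(c) Fix the parameters and the orders in advance, with $\alpha_m\le1$ and $\eta_m\le\varepsilon_0\alpha_m$ for all $m$. Then $w^*$ is a strict local minimizer of $E$ for almost every $w^0$.*

**Theorem 3.4. (Constant Learning Rate)** *Use the same order in all cycles, and let $\alpha_m=\alpha\in(0,\varepsilon_0]$ and $\eta_m=\eta\in(0,\varepsilon_0\alpha]$. For every $w^0$, there are a point $w^\infty$, a stationary point $w^*$ and a number $C'$ such that*

$$\|\bar w^m-w^\infty\|\le C'(1-c_0\eta)^m,\qquad \|w^\infty-w^*\|\le C_0(\eta+\alpha).$$

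*For all large $m$, we have $\|\bar w^m_\gamma\|<\alpha$ if and only if $w^*_\gamma=0$. For almost every $w^0$, the point $w^*$ is a strict local minimizer of $E$.*

**Remark 1.** Take $\eta_m=c(m+1)^{-\tau}$ and $\alpha_m=(m+1)^{-\beta}$. Theorem 3.2 applies for all $0<\tau\le1$ and $\beta>0$. It gives the rate $O(m^{-\min\{\tau,\beta\}})$ if $\tau<1$, and $O(m^{-\min\{1,\beta,c_0c\}})$ if $\tau=1$. Assumption (B3) holds when $\beta<\tau$, which includes the range of [21]. In that case, Theorem 3.3(a) shows that the order $m^{-\beta}$ cannot be improved if some pruned group has $\nabla_\gamma L(w^*)\ne0$.

**Remark 2.** In Theorem 3.4, the full sequence approaches the $J$-periodic orbit through $w^\infty$. Convergence to a single point cannot be expected, since by (4) it would force all $J$ penalized sample gradients to vanish there.

**Remark 3.** Theorem 3.1 is false for general smooth bounded activations, so it does not follow from transversality alone. Let $p=q=J=1$, $n=2$, $x^0=1$ and $f=\tanh$, without biases, and let $g(v)=\sqrt v$ on $[1,2]$. For $t\in(2,4)$, put $z=2t^{3/2}$ and $y=f(z)+\lambda/(\sqrt t\,f'(z))$. Substitution in (5) shows that every point with $v_1,v_2\in(1,2)$, $v_1+v_2=t$ and $u_{1i}=2\sqrt{tv_i}$ is stationary. Thus (A3) fails on an interval of targets.

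## 4. Proofs

A set or map is called *definable* if it is first-order definable, with real parameters, in the real field with exponentiation. This structure is o-minimal [23] and has analytic cell decomposition [8]. We use the following standard consequences [7, 8].

(D1) A definable set is a finite union of connected analytic submanifolds. Hence it is finite or contains a nonconstant analytic arc. An infinite definable subset of $\mathbb R$ contains an interval.

(D2) Definable maps do not increase dimension. If all fibres of a definable map $Z\to Z'$ have dimension at most $e$, then $\dim Z\le\dim Z'+e$. A definable subset of $\mathbb R^N$ has empty interior if and only if its dimension is less than $N$, and its closure is then null.

(D3) If the projection of a definable set $Z\subset\mathbb R^N\times\mathbb R^{N'}$ onto $\mathbb R^N$ has an interior point, then $Z$ contains the graph of an analytic map defined on a ball.

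The first two lemmas concern a single hidden neuron. Fields of functions are taken inside the quotient field of the real analytic functions on an open interval.

**Lemma 4.1.** *Let $v(t)\in\mathbb R^p$ be analytic on an open interval. Let $K$ be the field generated over $\mathbb R$ by the functions $\exp(v(t)\cdot x^j)$, $0\le j<J$. If all components of $v$ are algebraic over $K$, then $v$ is constant.*

*Proof.* Ax's theorem [2, Theorem 3] gives the following statement. If $r\ge1$ and the analytic functions $\phi_1,\dots,\phi_r$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(\phi_1,\dots,\phi_r,e^{\phi_1},\dots,e^{\phi_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

Choose a maximal family $\phi_1,\dots,\phi_r$ of this kind among the functions $v\cdot x^j$. Each $v\cdot x^j$ is a rational combination of the $\phi_i$ plus a constant, so $K$ is algebraic over $\mathbb R(e^{\phi_1},\dots,e^{\phi_r})$. By hypothesis, the $\phi_i$ are algebraic over $K$. The transcendence degree above is therefore at most $r$, which forces $r=0$. Hence $K=\mathbb R$. Each component of $v$ then takes finitely many values, and so is constant. □

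**Lemma 4.2.** *Assume (B1), and let $P(v)$ be a real polynomial in the entries of $A(v)$.*

*(a) $P(v)-\|v\|$ has finitely many critical points in $\mathbb R^p\setminus\{0\}$.*

*(b) For all but finitely many $\theta>0$, every critical point of $\theta P(v)-\|v\|$ in $\mathbb R^p\setminus\{0\}$ has a nonsingular Hessian.*

*Proof.* The function $g(t)$ and its derivatives are rational in $e^t$. Along any analytic arc, $P$ and the entries of $\nabla P$ and $\nabla^2P$ therefore belong to the field $K$ of Lemma 4.1.

(a) Otherwise, (D1) gives a nonconstant analytic arc of critical points. Along it, $P-\|v\|$ is constant, so $\|v\|\in K$. Then $v=\|v\|\nabla P(v)$ has components in $K$, contrary to Lemma 4.1.

(b) Otherwise, (D1) and (D3) give an analytic arc $v(\theta)$ of degenerate critical points, parametrized by $\theta$ in an interval. Put $r=\|v\|$, $e=v/r$ and $Q=\theta\nabla^2P(v)$. From $\theta\nabla P(v)=e$ we obtain $\|\nabla P(v)\|^2=\theta^{-2}$. Thus $\theta$ and the entries of $e$ and $Q$ are algebraic over $K$. Differentiating the last identity gives $e^TQv'=-1/\theta$. In particular, $Qe\ne0$ and $v'\ne0$.

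Degeneracy says that $1/r$ is a root of

$$\chi(X)=\det\big(Q-X(I-ee^T)\big),$$

whose coefficients are algebraic over $K$. We claim that $\chi\ne0$. Fix $\theta$ and choose an orthonormal basis beginning with $e$. In this basis, write $Q=\begin{pmatrix}b&c^T\\c&Q_1\end{pmatrix}$. For large real $X$,

$$\chi(X)=\det(Q_1-XI)\,\big(b+c^T(XI-Q_1)^{-1}c\big).$$

The first factor is nonzero. If $b\neq0$, the second factor tends to $b$. If $b=0$, then $c\ne0$ because $Qe\ne0$, and the second factor is positive. For $p=1$, we simply have $\chi=b\ne0$. This proves the claim.

It follows that $r$, and hence each component of $v=re$, is algebraic over $K$. Lemma 4.1 now contradicts $v'\ne0$. □

We turn to the iteration, and assume (B1) from now on. The symbols $c$, $C$ and $O(\cdot)$ involve positive constants depending only on the network, the data and $\lambda$.

**Lemma 4.3.** *There are $B>0$ and $\bar\eta\in(0,1]$ such that every run with $\eta_m\le\bar\eta$ and $\alpha_m\le1$ for large $m$ satisfies $\|w^l\|\le B$ for large $l$.*

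*Proof.* Let $W$ be $U$ or $V$, with the Frobenius norm, and let $D=\nabla_WL_j$. We first check that

$$\langle D,W\rangle\ge c\|D\|^2-C. \tag{7}$$

Let $W=U$. If $f$ is sigmoidal, then $D$ is bounded. So is $\langle D,U\rangle=\sum_k(f(z_{kj})-y_k^j)f'(z_{kj})z_{kj}$, because $tf'(t)$ is bounded. If $f$ is the identity, put $\delta=(z_{kj}-y_k^j)_k$. Then $\|D\|\le C\|\delta\|$ and

$$\langle D,U\rangle=\delta\cdot(\delta+y^j)\ge\tfrac12\|\delta\|^2-\tfrac12\|y^j\|^2.$$

Thus (7) holds everywhere for $U$.

Let $W=V$, with $U$ in a fixed bounded set. Then $\nabla_{v_i}L_j=b_i\,g'(v_i\cdot x^j)x^j$ with $b_i$ bounded. Both $D$ and $\langle D,V\rangle$ are bounded, so (7) holds again.

The penalty gradient is bounded, and $\nabla h(v,\alpha)\cdot v\ge\|v\|-\alpha$. Expanding the square in (4) shows that, for $\eta_m\le\min\{c,1\}$, the next iterate satisfies

$$\|W^+\|^2\le\|W\|^2-\eta_m(c'\|W\|-C''),$$

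with positive constants $c',C''$. Put $b=(C''+1)/c'$. When $\|W\|\ge b$, its square decreases by at least $\eta_m$. When $\|W\|<b$, we have $\|W^+\|^2\le b^2+C''$. Since $\sum\eta_m=\infty$, the bound $\|W\|^2\le b^2+C''$ eventually holds forever. Apply this first to $U$ and then to $V$. □

In Lemmas 4.4–4.9, we assume that **the stationary set $S$ is finite and consists of nondegenerate points**. Enlarge $B$ so that all points of $S$ have norm at most $B-1$.

For a cycle contained in the ball $\|w\|\le B$, (4) gives

$$\|w^{mJ+j}-\bar w^m\|\le C_1\eta_m\qquad(0\le j\le J), \tag{8}$$

$$\bar w_\gamma^{m+1}=\bar w_\gamma^m-\eta_m\Big(\nabla_\gamma L(\bar w^m)+\frac\lambda J\sum_{j=0}^{J-1}\nabla h(w_\gamma^{mJ+j},\alpha_m)\Big)+O(\eta_m^2). \tag{9}$$

By convexity, $\nabla h(v,\alpha)\cdot(v-v')\ge\|v\|-\|v'\|-\alpha/2$. Combining this with (8) and (9), we obtain, for $\eta_m\le1$ and $\|w'\|\le B+1$,

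$$
\begin{aligned}
\|\bar w^{m+1}_\gamma-w'_\gamma\|^2\le{}&\|\bar w^m_\gamma-w'_\gamma\|^2+C\eta_m(\eta_m+\alpha_m)\\
&-2\eta_m\Big[\nabla_\gamma L(\bar w^m)\cdot(\bar w^m_\gamma-w'_\gamma)+\lambda\|\bar w^m_\gamma\|-\lambda\|w'_\gamma\|\Big].
\end{aligned} \tag{10}
$$

The next lemma localizes a run without requiring its parameters to vanish.

**Lemma 4.4.** *For each $\delta>0$, there is $\varepsilon>0$ with the following property. If a run has $\eta_m+\alpha_m\le\varepsilon$ for large $m$, then some $s\in S$ satisfies $\|\bar w^m-s\|<\delta$ for all large $m$.*

*Proof.* Take $\varepsilon\le\bar\eta$, and discard initial cycles so that the run stays in the ball $\|w\|\le B$. Let $\Lambda$ be a Lipschitz constant of $\nabla L$ on the ball of radius $B+1$. Choose $\nu>0$ with $2\nu\Lambda\le1$ and $2\nu\max_{\|w\|\le B}E(w)\le1$. Define

$$M(w)=\min_{w'}\Big\{E(w')+\frac{\|w'-w\|^2}{2\nu}\Big\}\ge0.$$

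For $\|w\|\le B$, all minimizers lie in the ball of radius $B+1$, where the minimized function is strongly convex. The minimizer $\hat w$ is therefore unique and continuous in $w$. The function $\Theta(w)=\|w-\hat w\|^2/(4\nu^2)$ is continuous, and it is positive off $S$. Moreover,

$$\nabla L(w)\cdot(w-\hat w)+\lambda R(w)-\lambda R(\hat w)\ge E(w)-E(\hat w)-\frac\Lambda2\|w-\hat w\|^2\ge\nu\Theta(w).$$

Sum (10) over $\gamma$, taking for $w'$ the minimizer associated with $\bar w^m$. This yields

$$M(\bar w^{m+1})\le M(\bar w^m)-\eta_m\big(\Theta(\bar w^m)-C_2\varepsilon\big). \tag{11}$$

We may suppose that the open $\delta$-balls about the points of $S$ are disjoint. Let $\vartheta(t)>0$ be a lower bound for $\Theta$ on $\{\|w\|\le B,\ \operatorname{dist}(w,S)\ge t\}$. Put $\Delta=\delta\,\vartheta(\delta/2)/(8C_1)$. Choose $\delta'<\min\{1,\delta/4\}$ so that $|M(w)-M(s)|<\Delta/3$ whenever $s\in S$ and $\|w-s\|<\delta'$. Then reduce $\varepsilon$ so that

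$$C_1\varepsilon\le\delta/4,\qquad C_2\varepsilon\le\min\{\vartheta(\delta')/2,\ \Delta/3\}.$$

Call $m$ a *visit to $s$* if $\|\bar w^m-s\|<\delta'$. At any other index, (11) lowers $M$ by at least $\eta_m\Theta(\bar w^m)/2\ge\eta_m\vartheta(\delta')/2$. Hence there are infinitely many visits.

Let $m<m'$ be consecutive visits, to $s$ and $s'$. If $\bar w^m,\dots,\bar w^{m'}$ all lie in the $\delta$-ball about $s$, then $s'=s$. Otherwise, the sequence crosses the shell $\delta/2\le\|w-s\|<\delta$. By (8), the indices in this shell have $\sum\eta_l\ge\delta/(4C_1)$, so together they lower $M$ by at least $\Delta$. Cycle $m$ raises $M$ by at most $\Delta/3$, and the other cycles before $m'$ do not raise it. Consequently, $M(s')<M(s)$. Since $S$ is finite, this second case occurs only finitely often. □

**Lemma 4.5.** *Let $r_m\ge0$, $t_m>0$, $c>0$ and $\sum\eta_m=\infty$. Suppose that, for large $m$:*

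*(i) $r_m\ge t_m$ implies $r_{m+1}^2\le r_m^2-2c\eta_mr_m$;*

*(ii) $r_m<t_m$ implies $r_{m+1}\le2t_{m+1}$;*

*(iii) $t_m-t_{m+1}\le c\eta_m/4$.*

*Then $r_m\le2t_m$ for large $m$.*

*Proof.* In case (i), we have $r_{m+1}\le r_m-c\eta_m$. In both cases, therefore,

$$r_{m+1}-2t_{m+1}\le\max\{0,\ r_m-2t_m-c\eta_m/2\}.$$

The claim follows from $\sum\eta_m=\infty$. □

We now fix notation near a point $w^*\in S$. For each pruned group, put $\zeta_\gamma=-\nabla_\gamma L(w^*)/\lambda$. Choose $\kappa\in(0,1/2]$ and $\mu\in(0,1]$, valid for all points of $S$, such that $\|\zeta_\gamma\|\le1-2\kappa$ and all eigenvalues of $H$ have modulus at least $\mu$.

Split a vector as $d=(\xi,\omega)$ into its active and pruned parts. Let $a$ and $b$ be the norms of the projections of $\xi$ onto the positive and negative spectral subspaces of $H$. If $\xi^+=\xi-\eta(H\xi+e)$ and $\eta\|H\|\le1$, $\eta\le1$, then

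$$a^+\le(1-\mu\eta)a+\eta\|e\|,\qquad b^+\ge(1+\mu\eta)b-\eta\|e\|. \tag{12}$$

Set $c_0=\mu/4$.

**Lemma 4.6.** *There are $\varepsilon_1,C_0>0$ with the following property. If a run satisfies (6) and $\epsilon_m\le\varepsilon_1$ for large $m$, then some $w^*\in S$ satisfies $\|\bar w^m-w^*\|\le C_0\epsilon_m$ for large $m$.*

*Proof.* Choose $\delta$ so small that three properties hold on the $2\delta$-ball about each $w^*\in S$, where we write $w-w^*=(\xi,\omega)$:

- the active groups have norm greater than $\delta$;
- $\|\nabla_\gamma L(w)\|\le(1-\kappa)\lambda$ for the pruned groups;
- the gradient of $E$ in the active variables differs from $H\xi$ by at most $\frac\mu8\|\xi\|+C\|\omega\|$.

For small $\varepsilon_1\le\delta$, Lemma 4.4 and (8) confine the tail of the run to one such ball. Write $\bar w^m-w^*=(\xi_m,\omega_m)$.

For a pruned group, put $r_m=\|\bar w_\gamma^m\|$. Taking $w'=0$ in (10) gives

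$$r_{m+1}^2\le r_m^2-2\kappa\lambda\eta_mr_m+C\eta_m\epsilon_m.$$

Apply Lemma 4.5 with $c=\kappa\lambda/2$ and $t_m=C_3\epsilon_m$. Condition (i) holds for large $C_3$. Condition (ii) follows from (8) if $C_3\ge2C_1$, since $\epsilon_{m+1}\ge\frac34\epsilon_m$. Condition (iii) follows from (6) for small $\varepsilon_1$. Hence $\|\omega_m\|\le C\epsilon_m$ for large $m$.

By (9), we then have $\xi_{m+1}=\xi_m-\eta_m(H\xi_m+e_m)$, with $\|e_m\|\le\frac\mu8(a_m+b_m)+C_4\epsilon_m$. From (12),

$$b_{m+1}-a_{m+1}\ge b_m-a_m+\eta_m\Big(\frac{3\mu}4(a_m+b_m)-2C_4\epsilon_m\Big).$$

Suppose that $b_m-a_m>8C_4\epsilon_m/\mu$ at some large $m$. Then $b_m-a_m$ grows by a factor of at least $1+\mu\eta_m/2$. The supposed inequality persists because $\epsilon_m$ is nonincreasing, so $b_m-a_m\to\infty$. This is impossible.

Therefore $b_m\le a_m+8C_4\epsilon_m/\mu$, and (12) gives $a_{m+1}\le(1-\frac34\mu\eta_m)a_m+2C_4\eta_m\epsilon_m$. Dividing by $\epsilon_{m+1}\ge(1-\mu\eta_m/4)\epsilon_m$, we get

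$$\frac{a_{m+1}}{\epsilon_{m+1}}\le\Big(1-\frac{\mu\eta_m}2\Big)\frac{a_m}{\epsilon_m}+4C_4\eta_m.$$

Thus $\limsup a_m/\epsilon_m\le8C_4/\mu$. Together with the bounds on $b_m$ and $\omega_m$, this proves the lemma. □

**Lemma 4.7.** *For each $t\in(0,\kappa]$, there is $\varepsilon>0$ with the following property. Suppose that $w^*\in S$, that a run has $\alpha_m>0$, and that*

$$\|\bar w^m-w^*\|,\quad\alpha_m,\quad\eta_m/\alpha_m,\quad|\alpha_{m+1}-\alpha_m|/\eta_m$$

*are all at most $\varepsilon$ for large $m$. Then $\|\bar w_\gamma^m-\alpha_m\zeta_\gamma\|\le t\alpha_m$ for every pruned group and all large $m$.*

*Proof.* Put $e_m=\bar w_\gamma^m-\alpha_m\zeta_\gamma$, $r_m=\|e_m\|$ and $t_m=t\alpha_m/2$. Since $\Pi$ is 1-Lipschitz, (8) and (9) give

$$e_{m+1}=e_m-\lambda\eta_m\big(\Pi(\zeta_\gamma+e_m/\alpha_m)-\zeta_\gamma\big)+O(\varepsilon\eta_m).$$

Suppose that $r_m\ge t_m$. The point $\zeta_\gamma+te_m/(2r_m)$ lies in the unit ball, so the monotonicity of $\Pi$ yields

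$$\big(\Pi(\zeta_\gamma+e_m/\alpha_m)-\zeta_\gamma\big)\cdot e_m\ge tr_m/2.$$

Also $\eta_m\le2\varepsilon r_m/t$. For small $\varepsilon$, it follows that

$$r_{m+1}^2\le r_m^2-\lambda t\eta_mr_m+C\varepsilon\eta_mr_m+C\eta_m^2\le r_m^2-\tfrac12\lambda t\eta_mr_m.$$

If $r_m<t_m$, then $r_{m+1}\le(t/2+C\varepsilon)\alpha_m\le t\alpha_{m+1}$ for small $\varepsilon$, because $\alpha_{m+1}\ge(1-\varepsilon^2)\alpha_m$. Finally, $t_m-t_{m+1}\le t\varepsilon\eta_m/2$. Lemma 4.5 applies with $c=\lambda t/4$. □

The Hessian of $\widetilde E$ is of order $1/\alpha$ in the pruned directions. The next lemma compares two runs uniformly in $\alpha$. For $d=(\xi,\omega)$, and constants $\theta_0,\varepsilon_2\in(0,1]$ to be chosen, define

$$\|d\|_*=a+b+\|\omega\|,\qquad\Phi(d)=b-a-\theta_0\|\omega\|,$$

$$\Omega(\alpha)=\{w:\ \|w-w^*\|\le\varepsilon_2,\ \ \|w_\gamma\|\le(1-\kappa)\alpha\text{ for all pruned }\gamma\}.$$

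Note that $|\Phi(d)|\le\|d\|_*$ and $\|d\|\le\|d\|_*$.

**Lemma 4.8.** *The constants $\theta_0,\varepsilon_2$ can be chosen so that the following holds. Consider two runs with the same parameters and orders. Suppose that, for all $m\ge m_0$, we have $0<\alpha_m\le\varepsilon_2$ and $\eta_m\le\varepsilon_2\alpha_m$, and that both runs begin cycle $m$ in $\Omega(\alpha_m)$. Then their difference $d_m$ at the beginning of cycle $m\ge m_0$ satisfies*

$$\Phi(d_m)\le0,\qquad|\Phi(d_{m+1})|\le\Big(1-\frac{\mu\eta_m}2\Big)|\Phi(d_m)|,\qquad\frac{\mu\eta_m}2\|d_m\|_*\le|\Phi(d_m)|. \tag{13}$$

*Proof.* Fix a cycle and omit $m$. For small $\varepsilon_2$, (8) keeps its inner iterates within $C\varepsilon_2$ of $w^*$. Their pruned groups have norm below $\alpha$, and their active groups have norm above $\alpha$. The differences $(\xi^j,\omega^j)$ of the inner iterates therefore satisfy

$$\omega^{j+1}=\Big(1-\frac{\lambda\eta}{J\alpha}\Big)\omega^j+O\big(\eta(\|\xi^j\|+\|\omega^j\|)\big),$$

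$$\xi^{j+1}=\xi^j-\eta H_j\xi^j+O\big(\eta(\varepsilon_2\|\xi^j\|+\|\omega^j\|)\big).$$

Here $H_j$ is the Hessian of $L_{\pi(j)}+\lambda R/J$ at $w^*$ in the active variables, so $\sum_jH_j=H$. The constants are independent of $\alpha$, $\eta$ and $\varepsilon_2$.

We may assume that $\lambda\eta/(J\alpha)\le1$. With $d=(\xi^0,\omega^0)$, induction on $j$ gives $\|\xi^j-\xi^0\|\le C\eta\|d\|_*$ and $\|\omega^j\|\le\|\omega^0\|+C\eta\|d\|_*$. Since $\eta\le\varepsilon_2$, it follows that

$$\|\omega^J\|\le\Big(1-\frac{\lambda\eta}{J\alpha}\Big)\|\omega^0\|+C_5\eta\|d\|_*,$$

$$\xi^J=\xi^0-\eta(H\xi^0+e),\qquad\|e\|\le C_5(\varepsilon_2\|d\|_*+\|\omega^0\|).$$

By (12), the increase of $\Phi$ during the cycle is at least

$$\eta\Big[\mu(a+b)+\Big(\frac{\theta_0\lambda}{J\alpha}-2C_5\Big)\|\omega^0\|-(2\varepsilon_2+\theta_0)C_5\|d\|_*\Big].$$

First choose $\theta_0\le\mu/(4C_5)$. Then choose $\varepsilon_2\le\mu/(8C_5)$ so small that $\theta_0\lambda/(J\varepsilon_2)\ge2C_5+\mu$. We obtain

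$$\Phi(d_{m+1})\ge\Phi(d_m)+\frac{\mu\eta_m}2\|d_m\|_*. \tag{14}$$

If some $\Phi(d_m)$ were positive, (14) would multiply it by at least $1+\mu\eta_l/2$ in every cycle $l\ge m$. This contradicts the boundedness of $d_l$. Hence $\Phi(d_m)\le0$ for all $m\ge m_0$, and the other two inequalities in (13) follow from (14). □

**Lemma 4.9.** *There is $\varepsilon_3\in(0,\varepsilon_2]$ with the following property. Fix the orders and the parameters of a run, with $0<\alpha_m\le1$ and $\eta_m\le\varepsilon_3\alpha_m$ for all $m$, and $\alpha_m\le\varepsilon_2$ for large $m$. If $w^*\in S$ is not a strict local minimizer of $E$, then the initial points for which $\bar w^m\in\Omega(\alpha_m)$ for all large $m$ form a null set.*

*Proof.* Near $w^*$, the bound $\|\nabla_\gamma L\|\le(1-\kappa)\lambda$ on the pruned groups gives

$$E(w^*+(\xi,\omega))\ge E(w^*+(\xi,0))+\kappa\lambda\|\omega\|.$$

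If $H$ had no negative eigenvalue, $w^*$ would therefore be a strict local minimizer. So the negative spectral subspace of $H$ is nonzero.

Fix a large $m_0$. Let $\mathcal X$ consist of the points $\bar w^{m_0}$ of those runs with $\bar w^m\in\Omega(\alpha_m)$ for all $m\ge m_0$. By (13), the difference of any two points of $\mathcal X$ satisfies $b\le a+\|\omega\|$. Thus $\mathcal X$ is a Lipschitz graph over a subset of a proper subspace, and so it is null.

It remains to show that preimages of null sets under each step map $F$ of (4) are null. This map is analytic outside the null set $\bigcup_\gamma\{\|w_\gamma\|=\alpha_m\}$. Each component of the complement contains a point with all $\|w_\gamma\|\le2$. At that point, $\|DF-I\|\le C\eta_m/\alpha_m<1$ for small $\varepsilon_3$. Hence $\det DF$ is a nonzero analytic function on every component, and $F$ is a local diffeomorphism almost everywhere. Preimages of null sets are therefore null.

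Pull $\mathcal X$ back through the first $m_0J$ steps, and take the union over $m_0$. □

**Proof of Theorem 3.1.** Of the lemmas, this proof uses only Lemma 4.2. All sets introduced below are definable.

Fix $\mathcal K\subset\{1,\dots,q\}$ and $\mathcal I\subset\{1,\dots,n\}$. Let $\mathcal W$ consist of the weights whose nonzero groups are exactly $u_k$ $(k\in\mathcal K)$ and $v_i$ $(i\in\mathcal I)$. We show that the targets admitting a degenerate stationary point in $\mathcal W$ form a set of dimension less than $qJ$.

Put $Y'=(y_k)_{k\in\mathcal K}\in\mathbb R^N$, where $N=J|\mathcal K|$. The restriction $E|_{\mathcal W}$ is analytic, and the other targets change it only by an additive constant. Let

$$Z=\{(Y',w):\ w\text{ is a critical point of }E|_{\mathcal W}\}.$$

If $\mathcal K$ is empty, then $\nabla_{v_i}L=0$ for all $i$. Thus $Z$ contains at most the point $w=0$, and only Step 4 below is needed. In Steps 1–3, assume that $\mathcal K$ is nonempty.

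For $k\in\mathcal K$, define the following functions of $(Y',w)$:

$$s_k=\|u_k\|,\qquad\rho_{kj}=\frac{(y_k^j-f(z_{kj}))f'(z_{kj})}\lambda,\qquad\sigma_k=\sqrt{s_k}\,\rho_k,$$

$$\Gamma_{ki}=\frac1\lambda\frac{\partial E}{\partial u_{ki}}=\frac{u_{ki}}{s_k}-\rho_k\cdot A_i.$$

For $\sigma\in\mathbb R^N$, set

$$P_\sigma(v)=\frac12\sum_{k\in\mathcal K}\big(\sigma_k\cdot A(v)\big)^2,\qquad\psi_\sigma(v)=P_\sigma(v)-\|v\|.$$

The chain rule gives $\nabla_{v_i}L=-\lambda\sum_{k\in\mathcal K}u_{ki}DA(v_i)^T\rho_k$. By the definition of $\Gamma_{ki}$, we obtain two identities on $\mathcal W$:

$$\sum_iu_{ki}\Gamma_{ki}=s_k-\rho_k\cdot z_k, \tag{15}$$

$$\frac1\lambda\nabla_{v_i}L=-\nabla P_\sigma(v_i)-\sum_{k\in\mathcal K}s_k\Gamma_{ki}\,DA(v_i)^T\rho_k. \tag{16}$$

On $Z$, all $\Gamma_{ki}$ vanish. Hence every $v_i$ with $i\in\mathcal I$ is a critical point of the same function $\psi_\sigma$.

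*Step 1: the map $\sigma:Z\to\mathbb R^N$ has finite fibres.* Given $\sigma$, Lemma 4.2(a) leaves finitely many choices for $V$. For each choice, $\Gamma_{ki}=0$ gives $u_{ki}=\sqrt{s_k}\,\sigma_k\cdot A_i$. Squaring and summing gives $s_k=\sum_i(\sigma_k\cdot A_i)^2$. Thus $s_k$, $u_k$, $z_k$ and $\rho_k$ are determined. Since $f'>0$, so is

$$y_k^j=f(z_{kj})+\lambda\rho_{kj}/f'(z_{kj}).$$

By (D2), $\dim Z\le N$.

*Step 2: exceptional values of $\sigma$.* Let $\Sigma$ consist of those $\sigma$ for which $\|\nabla P_\sigma(0)\|=1$ or $\psi_\sigma$ has a degenerate nonzero critical point. Since $P_{t\sigma}=t^2P_\sigma$, Lemma 4.2(b) shows that every ray from the origin meets $\Sigma$ in a finite set. Thus $\Sigma$ has empty interior. By Step 1 and (D2), its preimage $Z_1\subset Z$ has dimension less than $N$.

On $Z\setminus Z_1$, (16) shows that $\|\nabla_{v_i}L\|\ne\lambda$ for every $i\notin\mathcal I$.

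*Step 3: singular Hessians.* Let $Z_2$ be the subset of $Z\setminus Z_1$ on which the Hessian $H$ of $E|_{\mathcal W}$ is singular. Suppose that its projection onto the $Y'$-space has an interior point. By (D3), $Z_2$ contains the graph of an analytic map $w(Y')$ on a ball. Differentiating the critical point equation gives

$$H\,\frac{\partial w}{\partial y_k^j}=f'(z_{kj})\,\nabla(z_{kj}|_{\mathcal W})\qquad(k\in\mathcal K). \tag{17}$$

Fix a point of this graph, and let $Hd=0$. Denote by a dot the derivative in the direction $d$, with $Y'$ fixed. Since $H$ is symmetric and $f'>0$, (17) gives $\dot z_k=0$, and hence $\dot\rho_k=0$.

Both $\Gamma_{ki}$ and $\dot\Gamma_{ki}$ vanish, the latter because $Hd=0$. Differentiating (15) now gives $\dot s_k=0$, so $\dot\sigma=0$. For $i\in\mathcal I$, add $v_i/\|v_i\|$ to both sides of (16) and differentiate. The result is

$$\nabla^2\psi_\sigma(v_i)\,\dot v_i=0.$$

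Since $\sigma\notin\Sigma$, we get $\dot v_i=0$. Finally, $\dot\Gamma_{ki}=0$ gives $\dot u_{ki}=0$. Thus $d=0$, which contradicts the singularity of $H$. The projection of $Z_2$ therefore has dimension less than $N$.

*Step 4: pruned output groups.* Let $k\notin\mathcal K$ and $(Y',w)\in Z$. Then

$$\nabla_{u_k}L=-f'(0)\big(A_i\cdot(y_k-f(0)\mathbf 1)\big)_i,$$

where $\mathbf 1=(1,\dots,1)$. The set of $y_k$ with $\|\nabla_{u_k}L\|=\lambda$ meets each ray from $f(0)\mathbf 1$ at most once, so its dimension is less than $J$. Since $\dim Z\le N$, (D2) shows that the pairs $(Y,w)$ satisfying this equality, with $(Y',w)\in Z$, form a set of dimension less than $N+J(q-|\mathcal K|)=qJ$.

Steps 2–4 cover every way in which a stationary point in $\mathcal W$ can be degenerate. Let $\mathcal N$ be the closure of the union of the resulting sets of targets over the finitely many pairs $(\mathcal K,\mathcal I)$. By (D2), it is null.

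For $Y\notin\mathcal N$, let $w^*$ be stationary. The strict inequalities in (5) force nearby stationary points to have the same zero groups as $w^*$. Since $H$ is nonsingular, the inverse function theorem shows that $w^*$ is isolated. By (D1), the stationary set is finite. □

**Proof of Theorem 3.2.** Theorem 3.1 makes Lemmas 4.4–4.9 available. Under (B2), Lemma 4.4 applies for every $\delta>0$. Since $S$ is finite, $\bar w^m$ converges to a point $w^*\in S$, and (8) extends the convergence to all iterates. Consistency follows from the continuity of $E$ and the bound

$$0\le\widetilde E(w,\alpha)-E(w)\le\lambda(n+q)\alpha/2.$$

The rate is given by Lemma 4.6. □

**Proof of Theorem 3.3.** Lemma 4.7 applies for every $t\in(0,\kappa]$. Hence $\bar w_\gamma^m/\alpha_m\to\zeta_\gamma$ for each pruned group. By (8) and (B3), the inner iterates have the same property, so

$$\nabla_\gamma\widetilde E(w^{mJ+j},\alpha_m)\to\nabla_\gamma L(w^*)+\lambda\zeta_\gamma=0.$$

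For the active groups, the gradient tends to zero by continuity and (5). This proves (a).

Part (b) follows because $\|\zeta_\gamma\|<1$, while the active groups have nonzero limits and $\alpha_m\to0$.

For (c), take $\varepsilon_0\le\varepsilon_3$. By (a), $\bar w^m$ eventually stays in the sets $\Omega(\alpha_m)$ associated with the limit. Apply Lemma 4.9 to each of the finitely many points of $S$ that are not strict local minimizers. □

**Proof of Theorem 3.4.** Take $\varepsilon_0\le\min\{\varepsilon_1/2,\varepsilon_3\}$. Lemma 4.6, with the constant sequence $\epsilon_m=\eta+\alpha$, gives $w^*\in S$ such that

$$\|\bar w^m-w^*\|\le C_0(\eta+\alpha)\le2C_0\varepsilon_0$$

for large $m$. Reduce $\varepsilon_0$ so that $2C_0\varepsilon_0\le\varepsilon_2$ and Lemma 4.7 applies with $t=\kappa$. Then $\bar w^m\in\Omega(\alpha)$ for all $m\ge m_0$. In particular, the pruned groups have norm below $\alpha$ and the active groups have norm above $\alpha$.

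All cycles use the same map. We may therefore apply Lemma 4.8 to the run and its shift by one cycle, with $d_m=\bar w^{m+1}-\bar w^m$. By (13),

$$\|\bar w^{m+1}-\bar w^m\|\le\frac{2|\Phi(d_{m_0})|}{\mu\eta}\Big(1-\frac{\mu\eta}2\Big)^{m-m_0}.$$

Summing this geometric series gives the limit $w^\infty$ and both estimates of the theorem. The assertion about almost every $w^0$ follows from Lemma 4.9. □

## 5. Conclusions

For tanh and logistic networks with one hidden layer and almost all targets, the Group Lasso error has only finitely many stationary points, all nondegenerate, whatever the width. The conclusions of [21] then hold without its hypotheses of boundedness and isolation, and for a much wider class of parameters. They are supplemented by rates, finite-time pruning, local minimality, and geometric convergence with a constant learning rate.

The results have limits. The activations are more special than those of [21], although Remark 3 shows that Theorem 3.1 needs some restriction. The constants are not explicit. Targets with a joint density, such as regression targets with independent Gaussian or uniform noise, avoid $\mathcal N$ with probability one. A prescribed array of class labels is guaranteed to do so only after an arbitrarily small random perturbation. We have not determined whether the stationary set is finite for every target array, or whether Theorem 3.1 extends to several hidden layers with a single penalty coefficient.
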